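# Late-time relaxation of spread complexity beyond three levels and an irrational exponent in the Gaussian unitary ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three levels, the ensemble-averaged spread complexity at infinite temperature approaches its plateau as $t^{-8}$ in the Gaussian unitary ensemble (GUE) and as $t^{-14}$ in the symplectic ensemble. We ask what becomes of these exponents when the number $d$ of levels grows. For every fixed $d\ge4$ and every even Dyson index $\beta\ge2$, we prove that the decay is $t^{-2\beta-2}$ and give its amplitude. The tail comes from spectra in which two different pairs of levels are nearly degenerate. For the GUE we then let $d\to\infty$ at fixed $\tau=t/d$ and average over a smooth time window of fixed relative width. We prove that the deviation from the plateau, divided by $d$, is positive at large $\tau$ and decays as $\tau^{-1-2\sqrt3+o(1)}$. The irrational exponent comes from a broad distribution of relaxation rates along the Krylov chain.

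## 1 Introduction

The late-time dynamics of a chaotic quantum system is governed by the fine structure of its spectrum. The standard example is the spectral form factor (SFF), which is fixed by the two-level correlation function [1]. In the GUE it has no algebraic tail. At fixed dimension $d$ it differs from its plateau by a polynomial times a Gaussian. At large $d$, with the spectrum scaled to $[-2,2]$, it reaches the plateau at $t=2d$. The spread complexity $K_S(t)$, the mean position of an evolving state on its Krylov chain [2], also saturates. For the thermofield double at infinite temperature, its plateau is $K_S^\infty=(d-1)/2$. The Krylov basis itself depends on the levels, however, so the approach to this value involves correlations of all orders.

The peak and the subsequent decline of $K_S$ in large random matrices have been studied numerically and in continuum approximations [2–4]. An analytic approximation replaces the Krylov kernel of the unfolded spectrum by that of an equally spaced one [5]. Exact results exist for very small spectra. For two levels and even Dyson index $\beta$, the relaxation is Gaussian [6]. For three levels, Nandy [7] obtained the full ensemble average. For even $\beta$ he found a tail $t^{-3\beta-2}$, caused by the triple degeneracy. Triple degeneracies occur for every $d\geq3$, so it is natural to ask whether this exponent is a property of the symmetry class.

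Here we show that it changes twice, at $d=4$ and, for the GUE, again at $d=\infty$. Throughout, $K_S$ is the ensemble average at infinite temperature, with the normalization (2.1). For every even $\beta\ge2$ and every fixed $d\ge4$, we prove that

$$
\lim_{t\to\infty}t^{2\beta+2}\big[K_S(t)-K_S^\infty\big]=(-1)^{\beta/2+1}\,\frac{\pi}{2}\,(d-1)(d-2)(d-3)\,(2\beta+1)!\;I_{d,\beta},
\tag{1.1}
$$

where $I_{d,\beta}>0$ is the integral (3.3). For four levels in the GUE, this gives $K_S(t)-\frac32\sim2100\,t^{-6}$.

Our main result concerns the GUE on the Heisenberg time scale. Let $\varphi\ge0$ be any smooth function with unit integral and compact support in $(0,\infty)$, and define the moving average

$$
\mathcal D_d(\tau)=\frac1d\int\mathrm dx\,\varphi(x)\big[K_S(x\tau d)-K_S^\infty\big].
\tag{1.2}
$$

For every $\delta>0$ and all $\tau\ge\tau_0(\delta,\varphi)$, we prove that

$$
\tau^{-1-2\sqrt3-\delta}\;\le\;\liminf_{d\to\infty}\mathcal D_d(\tau)\;\le\;\limsup_{d\to\infty}\mathcal D_d(\tau)\;\le\;\tau^{-1-2\sqrt3+\delta}.
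\tag{1.3}
$$

The GUE exponent is thus $8$ for three levels, $6$ for any larger fixed number, and $1+2\sqrt3\approx4.46$ when $d\to\infty$ is taken first.

Both results have the same origin. A close pair of levels acts as a single level until the Krylov polynomials resolve it. Polynomials of degree below $n$ do so when the gap exceeds a threshold $\gamma_n$, and this threshold appears in $K_S$ as a relaxation rate. A kernel that is independent of the spectrum misses this effect. At fixed $d$, the smallest rates occur at the last site, when a second pair is also close.

At large $d$, the small rates occur near the turning point of the chain, beyond which a wave at the energy of the pair cannot propagate. At a fractional distance $e^{-2s}$ from that point, the low moments of $\gamma_n^{-2}$ grow like those of $e^{\sqrt2B_s+2s}$, with $B$ a Brownian motion. The growth of the $q$-th moment balances the scarcity of such sites when $q^2+2q=2$, and the exponent in (1.3) is $3+2q$. A balance of the same kind underlies the Knizhnik–Polyakov–Zamolodchikov relation [8].

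The proof uses the tridiagonal model of Dumitriu and Edelman [9] and its description by hyperbolic Brownian motion, due to Valkó and Virág [10], who also studied conditioning on a level [11]. Power-law behavior of eigenvectors in this model was studied in Refs. [12, 13]. The model describes random spectral weights, and a variational comparison transfers the exponent to the equal weights of the thermofield double.

In Sec. 2 we define the rates. Section 3 proves (1.1), and Sec. 4 proves (1.3). Section 5 discusses what remains open.

## 2 Spread complexity near a degenerate pair

### 2.1 Krylov projectors

The unordered levels have the density

$$
\mathcal P=\frac1{\mathcal Z}\,e^{-\frac{d\beta}{4}\sum_kE_k^2}\prod_{k<l}|E_k-E_l|^\beta ,
\tag{2.1}
$$

and the initial state has weight $1/d$ on each level. In the energy basis, the first $n$ Krylov vectors span the vectors $(P(E_k))_k$ with $P$ a polynomial of degree less than $n$. Let $\Pi_n$ be the orthogonal projector on this space. The position operator on the chain is $\sum_{n=1}^{d-1}(1-\Pi_n)$. Its diagonal elements produce $K_S^\infty$, so permutation symmetry gives

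$$
K_S(t)-K_S^\infty=-(d-1)\sum_{n=1}^{d-1}\big\langle \Pi_n(1,2)\cos\omega t\big\rangle ,\qquad \omega=E_1-E_2 .
\tag{2.2}
$$

We write $E_{1,2}=E\pm\omega/2$ and call the other levels $y_1,\dots,y_N$, with $N=d-2$. We also set $R(x)=\prod_j(x-y_j)$ and $r=\min_j|y_j-E|$. Then

$$
\mathcal P\,\mathrm d^dE=|\omega|^\beta J\,\mathrm d\omega\,\mathrm d\mathbb M,\qquad
J=e^{-d\beta\omega^2/8}\prod_j\Big(1-\frac{\omega^2}{4(y_j-E)^2}\Big)^{\beta}.
\tag{2.3}
$$

The finite measure $\mathbb M$ on $(E,y)$ describes a spectrum with a double level at $E$. Its density is a Gaussian times $|R(E)|^{2\beta}\prod_{j<k}|y_j-y_k|^\beta$. Below, $c$ and $C$ are positive constants that may change from line to line.

### 2.2 Relaxation rate of a pair

For a set $S$ of nodes, let $\Delta_S$ be its Vandermonde determinant and $R_S$ the monic polynomial with these zeros. For nodes with weights $w_j$, the Cauchy–Binet formula gives the classical expression

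$$
\frac{\sum_{|S|=n-1}w_S\,\Delta_S^2\,R_S(x)R_S(x')}{\sum_{|S|=n}w_S\,\Delta_S^2},\qquad w_S=\prod_{j\in S}w_j,
\tag{2.4}
$$

for the reproducing kernel of the polynomials of degree less than $n$. At $x'=x$ it equals the maximum of $P(x)^2$ over such polynomials of unit norm.

We apply (2.4) to all $d$ levels with unit weights. With $S$ now running over subsets of the $y_j$, and $D_n=\sum_{|S|=n}\Delta_S^2$, this gives

$$
\Pi_n(1,2)=\frac{\sum_{|S|=n-1}\Delta_S^2R_S(E_1)R_S(E_2)}
{D_n+\sum_{|S|=n-1}\Delta_S^2\big[R_S(E_1)^2+R_S(E_2)^2\big]+\omega^2\sum_{|S|=n-2}\Delta_S^2R_S(E_1)^2R_S(E_2)^2}.
\tag{2.5}
$$

Let $L_n=\sum_{|S|=n-1}\Delta_S^2R_S(E)^2$ and $W_n=\sum_{|S|=n-2}\Delta_S^2R_S(E)^4$. Setting $E_1=E_2=E$ inside the sums turns (2.5) into the Lorentzian

$$
\mathcal L_n(\omega)=\frac{A_n}{1+\omega^2/\gamma_n^2},\qquad
A_n=\frac{L_n}{D_n+2L_n}\le\frac12,\qquad \gamma_n^{-2}=A_nT_n,\qquad T_n=\frac{W_n}{L_n}.
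\tag{2.6}
$$

Here $\gamma_1=\infty$ and $A_{d-1}=\frac12$. Equation (2.4) with weights $(y_j-E)^2$, applied to $P(x)/(x-E)$, shows that for $n\ge2$

$$
T_n=\max\Big\{P'(E)^2:\ \deg P<n,\ P(E)=0,\ \sum_jP(y_j)^2=1\Big\}.
\tag{2.7}
$$

Thus $T_n$ is nondecreasing in $n$. With unit weights, $P(x)/(x-E)$ has norm at most $1/r$, so $r^2T_nD_n\le L_n$. Consequently,

$$
A_n\ge\tfrac13\quad\text{whenever}\quad r^2T_n\ge1 .
\tag{2.8}
$$

We also need an error bound that is uniform in $d$. Let $V\subset\mathbb R^N$ consist of the vectors $(P(y_j))_j$ with $\deg P<n$ and $P(E)=0$. Let $\pi_j$ be the diagonal elements of the projector on $V$, and set

$$
h_n=\sum_j\frac{\pi_j}{y_j-E},\qquad \Sigma=\sum_j\frac1{(y_j-E)^2}.
$$

For real $\omega$ and an absolute constant $C$,

$$
\big|\Pi_n(1,2)-\mathcal L_n(\omega)\big|\le C\omega^2(\Sigma+h_n^2).
\tag{2.9}
$$

To prove this, we may assume that $\omega^2(\Sigma+h_n^2)\le1$. Each ratio $R_S(E_1)R_S(E_2)/R_S(E)^2$ then lies in $[1-\omega^2\Sigma/4,\,1]$. This controls the numerator and the last sum in (2.5). It also bounds the middle sum from below, since that sum is at least twice the numerator.

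For the upper bound, $L_n^{-1}\sum_S\Delta_S^2R_S(E_{1,2})^2$ is the determinant of the compression to $V$ of the diagonal matrix with entries $\big(1\mp\frac{\omega}{2(y_j-E)}\big)^2$. Since $\det M\le e^{\operatorname{tr}(M-1)}$ for $M\ge0$, it is at most $e^{\mp\omega h_n+\omega^2\Sigma/4}$. Adding the two signs proves (2.9).

## 3 Fixed number of levels

In this section $d\ge4$, the index $\beta\ge2$ is even, and constants may depend on both.

### 3.1 Distribution of the small rates

For $n\le d-2$ we have $\gamma_n^{-2}\le T_N$. Lagrange interpolation at $E$ and at all the $y_j$ except one, $y_i$, gives

$$
T_N\le\sum_{j\ne i}\frac1{(y_j-E)^2}\prod_{k\ne i,j}\frac{(E-y_k)^2}{(y_j-y_k)^2}.
$$

We choose $i$ to minimize $|R'(y_i)|$. Then $\prod_{k\neq i,j}(y_j-y_k)^2\ge\prod_{k\ne i,j}|y_j-y_k||y_i-y_k|$. When a term is raised to the power $\beta$, its denominator is therefore cancelled by the density of $\mathbb M$. Hence

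$$
\int\gamma_n^{-2\beta}\,\mathrm d\mathbb M<\infty\qquad(n\le d-2).
\tag{3.1}
$$

At the last site, interpolation uses all the nodes and gives an equality,

$$
\gamma_{d-1}^{-2}=\frac12\sum_jc_j^2,\qquad c_j=\frac1{y_j-E}\prod_{k\ne j}\frac{E-y_k}{y_j-y_k}.
\tag{3.2}
$$

We define the following integral over $E$, $E'$ and $d-4$ further levels:

$$
I_{d,\beta}=\frac1{\mathcal Z}\int |E-E'|^{4\beta}\prod_k|E-y_k|^{3\beta+1}|E'-y_k|^{\beta-1}\prod_{k<l}|y_k-y_l|^\beta\;e^{-\frac{d\beta}4\left(2E^2+2E'^2+\sum_k y_k^2\right)} .
\tag{3.3}
$$

We claim that

$$
\mathbb M(\gamma_{d-1}\le x)\sim\frac{N(N-1)}{\beta+1}\,I_{d,\beta}\,x^{\beta+1}\qquad(x\to0).
\tag{3.4}
$$

Select the index $j$ with the largest $|c_j|$, and the point nearest to $y_j$ among $E$ and the other $y_k$. If this point is $E$, then $|c_j|\le2^N/r$. In that case $\gamma_{d-1}\le x$ forces $r\le Cx$, which has mass $O(x^{2\beta+1})$.

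Otherwise the nearest point is some $y_i$. We write $y_{i,j}=E'\pm\omega'/2$ and $\lambda=\prod_{k\ne i,j}|E-y_k|/|E'-y_k|$. Every other point $v$, including $E$, satisfies

$$
\tfrac12|v-y_j|\le|v-E'|\le\tfrac32|v-y_j|,\qquad |v-y_i|\le2|v-y_j| .
$$

It follows that $\gamma_{d-1}\ge c|\omega'|/\lambda$. It also follows that the density of $\mathbb M$, divided by $|\omega'|^\beta$, is at most $C$ times its limit at $\omega'=0$. As $\omega'\to0$ with the other variables fixed and distinct, $\{i,j\}$ is the selected pair and $\gamma_{d-1}\sim|\omega'|/\lambda$. After rescaling $\omega'$ by $x$, dominated convergence shows that each unordered pair contributes $\frac{2}{\beta+1}I_{d,\beta}\,x^{\beta+1}$ to leading order. This proves (3.4).

### 3.2 Expansion at small gap

Let $\bar r=\min(r,1)$ and $\ell_n=\min(\bar r,\gamma_n)$. Since $\beta+2\le2\beta$,

$$
\int\bar r^{-2}\ell_n^{-\beta}\,\mathrm d\mathbb M<\infty\qquad(1\le n\le d-1).
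\tag{3.5}
$$

For $n\le d-2$ this follows from (3.1) and Hölder's inequality. For $n=d-1$, the density of $\mathbb M$ cancels the denominator of each $|c_j|^\beta(y_l-E)^{-2}$.

The three functions $J$, $R_S(E_1)R_S(E_2)/R_S(E)^2$ and $[R_S(E_1)^2+R_S(E_2)^2]/2R_S(E)^2$ are even and analytic in $\omega$. They equal $1+O(|\omega|^2/\bar r^2)$ for $|\omega|\le\bar r$. By (2.5), the difference $J\Pi_n(1,2)-\mathcal L_n$ is therefore $O(|\omega|^2/\bar r^2)$ on the real interval $|\omega|\le c\bar r$. The same bound holds on the complex disk $|\omega|\le c\ell_n$, where the difference is analytic.

Subtract its Taylor polynomial of degree $\beta$. By Cauchy's estimates, the remainder is $O(\omega^{\beta+2}\bar r^{-2}\ell_n^{-\beta})$ for $|\omega|\le c\ell_n/2$. For larger real $\omega$, each Taylor term obeys this bound separately, and so does the difference itself as long as $|\omega|\le c\bar r$. The remaining set $c\bar r<|\omega|$ has mass $O(|\omega|^{2\beta+1})$ under both $\mathbb M$ and $J\mathbb M$. Using (3.5), we obtain for $\omega\to0^+$

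$$
g(\omega):=\omega^\beta\sum_n\int J\,\Pi_n(1,2)\,\mathrm d\mathbb M
=\omega^\beta\Big[Q(\omega)+\sum_n\int\mathcal L_n\,\mathrm d\mathbb M\Big]+e(\omega),\qquad e(\omega)=O(\omega^{2\beta+2}),
\tag{3.6}
$$

where $Q$ is an even polynomial of degree at most $\beta$.

### 3.3 Approach to the plateau

To take the Fourier transform of (3.6), we use the independence of scale and shape, as in Ref. [7]. The scale $\Lambda=(\sum_kE_k^2)^{1/2}$ has a density $\chi(\Lambda)$ equal to a positive power times a Gaussian. It is independent of $\hat\omega=\omega/\Lambda$ and the $\Pi_n$. Hence

$$
\omega g(\omega)=\Big\langle\mathbf 1_{\hat\omega>0}\,\frac{\omega}{\hat\omega}\,\chi\Big(\frac\omega{\hat\omega}\Big)\sum_n\Pi_n(1,2)\Big\rangle ,
$$

where the average is over the shape. The right-hand side is bounded and analytic in the sector $|\arg\omega|\le\pi/8$. The Lorentzians are also bounded there, so $e(\omega)$ is analytic and $O(|\omega|^{-1}+|\omega|^{2\beta})$ in the sector.

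We apply the two-constants theorem on the half-disk of radius $x/4$ above each small $x>0$. The harmonic measure of the real diameter tends to one near the center. Thus $e(\omega)=O(|\omega|^{2\beta+3/2})$ in a sufficiently thin sector $0\le\arg\omega\le\eta$.

By (2.2), the deviation from the plateau is $-2(d-1)\operatorname{Re}\int_0^\infty g(\omega)e^{i\omega t}\mathrm d\omega$. We rotate the contour to $\arg\omega=\eta$. Even powers of $\omega$ give purely imaginary integrals. Moreover, $\omega^\beta\mathcal L_n$ differs from $(-1)^{\beta/2}\gamma_n^\beta\mathcal L_n$ by an even polynomial. Therefore

$$
K_S(t)-K_S^\infty=(-1)^{\beta/2+1}\pi(d-1)\sum_{n=2}^{d-1}\int A_n\gamma_n^{\beta+1}e^{-\gamma_nt}\,\mathrm d\mathbb M+O(t^{-2\beta-5/2}).
\tag{3.7}
$$

The terms with $n\le d-2$ are $O(t^{-3\beta-1})$ by (3.1). By (3.4), the integral with $n=d-1$ is asymptotic to $\frac12N(N-1)I_{d,\beta}(2\beta+1)!\,t^{-2\beta-2}$. This proves (1.1).

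For $d=4$ and $\beta=2$, one has $\mathcal Z=9\pi^2/512$ and $\mathcal ZI_{4,2}=105\pi/1024$. Thus $I_{4,2}=35/(6\pi)$, and the amplitude is $2100$. For $d=3$ there is no second pair, which is why the faster decay of Ref. [7] appears there.

## 4 The unitary ensemble at large dimension

We now set $\beta=2$ and measure energy differences in units of $1/d$, writing $\epsilon=d\omega$ and $z_j=d(y_j-E)$. From here on, $r$, $\gamma_n$, $T_n$, $h_n$, $\Sigma$ and $\mathbb M$ stand for $d\,r$, $d\,\gamma_n$, $T_n/d^2$, $h_n/d$, $\Sigma/d^2$ and $(d-1)d^{-3}\mathbb M$. Constants do not depend on $d$.

### 4.1 Local statistics near a pair

We use standard facts about the GUE [1, 14]. The levels form a determinantal process with the Hermite projection kernel $\mathcal H$, so correlation functions are bounded by products of densities. Mehler's formula at parameter $1-1/d$ and the ladder relations give

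$$
\partial_x^i\partial_{x'}^i\mathcal H(x,x')\big|_{x'=x}\le C_i\,d^{2i+1}e^{-x^2/4}.
\tag{4.1}
$$

In the bulk, the rescaled kernel converges locally uniformly to the sine kernel. By (4.1), its derivatives converge as well. The expected number of levels outside $[-3,3]$ tends to zero.

Write $\mathrm d\mathbb M=m_d(E)\,\mathrm dE\,\mathrm d\mathbb P_E$, where $\mathbb P_E$ is a probability measure on $y$ with expectation $\mathbb E_E$. If $\rho_2$ is the two-level correlation function, then $m_d=d^{-4}\lim_{\omega\to0}\rho_2/\omega^2$. Hence $m_d\le Ce^{-E^2/2}$, and

$$
m_d(E)\to\frac{\nu_0^4}{3\pi^2},\qquad \nu_0=\sqrt{1-E^2/4}\qquad(|E|<2).
\tag{4.2}
$$

The mass of $|E|>2$ tends to zero by (4.1) and the semicircle law.

Under $\mathbb P_E$, the $y_j$ are determinantal. Their kernel projects on the functions in the range of $\mathcal H$ with a double zero at $E$. Their density at $x$ is the largest value of $f(x)^2$ among such functions of unit norm. It is therefore at most the GUE density, and by (4.1) the density of the $z_j$ is at most $C\min(1,z^2)$. It follows that

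$$
\Theta=1+\sum_j\min\big(|z_j|^{-1},z_j^{-2}\big)\quad\text{satisfies}\quad\mathbb E_E\Theta^2\le C,\qquad \Sigma\le\Theta^2,\qquad r^{-1}\le\Theta .
\tag{4.3}
$$

In the same way, after conditioning on $E_1$, or on both $E_1$ and $E_2$, the density of the remaining levels is at most $C\min(1,(z-\epsilon/2)^2)$. Thus $J\mathbb M$ has bounded total mass. Under this measure, the set $r\le|\epsilon|$ has mass $O(|\epsilon|^3)$, and the part of $\Theta$ with $|z_j|>|\epsilon|$ has a bounded second moment. Therefore

$$
\{|\epsilon|\Theta>\tfrac12\}\ \text{ has mass }O(\epsilon^2)\text{ under both }\mathbb M\text{ and }J\mathbb M .
\tag{4.4}
$$

Outside this set, $1-\epsilon^2\Theta^2\le J\le1$.

### 4.2 Reduction to the relaxation rates

With $\Psi(v)=\pi v^3\int\varphi(x)e^{-vx}\mathrm dx$, we show that, uniformly in $d$,

$$
\mathcal D_d(\tau)=\frac1{\tau^3}\,\frac1d\sum_{n=2}^{d-1}\int A_n\Psi(\tau\gamma_n)\,\mathrm d\mathbb M+O(\tau^{-19/4}).
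\tag{4.5}
$$

Let $\Phi(v)=\int\varphi(x)\cos(vx)\,\mathrm dx$. This is a Schwartz function, and all its moments vanish because $\varphi=0$ near the origin. By (2.2),

$$
\mathcal D_d(\tau)=-\frac1d\sum_n\int\epsilon^2\,\Phi(\tau\epsilon)\,J\,\Pi_n(1,2)\,\mathrm d\epsilon\,\mathrm d\mathbb M .
$$

Replacing $J\Pi_n(1,2)$ by $\mathcal L_n$ gives exactly the main term of (4.5). To bound the error, we must control $h_n$. Consider the following functions of the full spectrum:

$$
F_x=\sum_{k=1}^d\frac{\Pi_n(k,k)}{d(E_k-x)-i},\qquad \mathcal N_x=\sum_{k=1}^d\frac1{1+d^2(E_k-x)^2}.
$$

The bound on correlation functions gives $\langle\mathcal N_x^p\rangle\le C_p\langle\mathcal N_x\rangle$ for integers $p\ge1$, and $\int\mathcal N_x\,\mathrm dx=\pi$. We have $0\le\operatorname{Im}F_x\le\mathcal N_x$, and $\operatorname{Re}F_x$ is, up to sign, the Hilbert transform of $\operatorname{Im}F_x$. The Hilbert transform is bounded on $L^p$ for $1<p<\infty$, so

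$$
\int\big\langle|F_x|^p+\mathcal N_x^p\big\rangle\,\mathrm dx\le C_p\qquad(p=2,3,\dots).
\tag{4.6}
$$

The polynomials vanishing at $E$, $E_1$ and $E_2$ give a common subspace of $V$ and of the range of $\Pi_n$. Its codimensions are at most $2$ and $3$. The numbers $\pi_j$ and the corresponding diagonal elements of $\Pi_n$ therefore differ by at most $5$ in $\ell^1$ norm. Comparing the two sums term by term gives

$$
|h_n|\le|F_x|+C_0\Theta\qquad\text{for }|\epsilon|\le1,\ |x-E|\le1/d .
$$

Consider the event that $|\epsilon|\le1$ and $|h_n|>\tau^{1/8}+C_0\Theta$. On it, $|F_x|>\tau^{1/8}$ throughout $|x-E|\le 1/d$. The measure $\epsilon^2J\,\mathrm d\epsilon\,\mathrm d\mathbb M$ counts ordered pairs of levels with weight $1/d$. Under this measure, the event has mass at most

$$
C\tau^{-5}\int\big\langle|F_x|^{40}\mathcal N_x^2\big\rangle\,\mathrm dx\le C\tau^{-5}.
$$

Outside the set (4.4), the same bound holds with $J$ omitted, since $J\ge\frac34$ there.

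The set (4.4) contributes at most $C\int\epsilon^4|\Phi(\tau\epsilon)|\,\mathrm d\epsilon=O(\tau^{-5})$ to the error. Outside both exceptional sets, (2.9) gives

$$
|J\Pi_n(1,2)-\mathcal L_n|\le C\epsilon^2(\Theta^2+\tau^{1/4}),
$$

which contributes $O(\tau^{-19/4})$ by (4.3). All these bounds are uniform in $n$, and (4.5) follows.

### 4.3 The Krylov chain with random weights

Fix $0<|E|<2$. We label the sites before the turning point $n/d=\nu_0^2$ by

$$
n(s)=\lfloor d\,u(s)\rfloor,\qquad u(s)=\nu_0^2(1-e^{-2s}),\qquad s>0 .
\tag{4.7}
$$

Let $w_j$ be independent exponential variables of mean one, independent of $y$. Define $T_n^w$ as $T_n$, but with the norm $\sum_jw_jP(y_j)^2$ in (2.7). For independent standard Brownian motions $B$ and $B'$, set

$$
\mathsf y_s=e^{-\sqrt2B_s-5s},\qquad \mathsf k_s=\int_0^s\frac{e^{-v}}{\mathsf y_v}\,\mathrm dv,\qquad U_s=\sqrt2\int_0^s\mathsf k_v\mathsf y_v\,\mathrm dB'_v,
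$$

$$
\mathcal T_s=\min_{a\in\mathbb R}\int_0^s\big[(U_v-a)^2+\mathsf y_v^2\mathsf k_v^2\big]\,\mathrm d\mathsf k_v .
\tag{4.8}
$$

We show that, under $\mathbb P_E$ and as $d\to\infty$,

$$
T^w_{n(s)}\to\nu_0^2\,\mathcal T_s\quad\text{in law and with all positive moments.}
\tag{4.9}
$$

The diffusion approximation follows the method of Ref. [10]. We give the derivation because the double level changes the drift.

**Transfer matrices.** Suppose first that the $y_j$ are $N$ GUE levels with weight $e^{-dy^2/2}$. By Ref. [9], the Lanczos coefficients of $\sum_j w_j\delta_{y_j}/\sum_j w_j$ are independent. Each $a_j$ is centered normal with variance $1/d$, and $d\,b_j^2$ is Gamma distributed with shape $N-j$. The measure $\mathbb P_E$ is this law biased by $R(E)^4$.

Let $P_j$ be the orthonormal polynomials evaluated at $E$, and let $\mathbf v_j=(P_j,b_jP_{j-1})$. Then

$$
\mathbf v_{j+1}=M_j\mathbf v_j,\qquad M_j=\begin{pmatrix}(E-a_j)/b_{j+1}&-1/b_{j+1}\\ b_{j+1}&0\end{pmatrix},\qquad \mathbf v_0=(1,0).
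$$

At $u=j/d$ we put $\bar b=\sqrt{1-u}$, $\nu=\sqrt{\nu_0^2-u}$ and $\bar be^{i\theta}=E/2+i\nu$. We use the area-preserving complex coordinate

$$
\zeta(\mathbf v)=\nu^{-1/2}\big(\bar be^{i\theta}v^{(1)}-v^{(2)}\big).
$$

The noiseless matrix $\bar M$, with $a_j=0$ and $b_{j+1}=\bar b$, multiplies $\zeta$ by $e^{i\theta}$. For $0\le u\le u(s)$, the angle $\theta$ is strictly monotone and stays away from $0$, $\pi/2$ and $\pi$.

**The bias.** Let $n=n(s)$ and $m=N-n$. Let $R_m$ be the characteristic polynomial, at $E$, of the last $m$ rows and columns of the Lanczos matrix. Expanding the determinant gives

$$
R(E)=b_1\cdots b_n\big(v_n^{(1)}R_m-v_n^{(2)}R_{m-1}\big).
\tag{4.10}
$$

The factor $(b_1\cdots b_n)^4$ changes the Gamma shapes to $d-j$. Call the resulting product law $\mathbb Q$. After the later coefficients are integrated out, the remaining bias is $f_d(\mathbf v_n)$, where $f_d(\mathbf v)=\langle(v^{(1)}R_m-v^{(2)}R_{m-1})^4\rangle$ is a quartic form.

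To identify this form, we apply the sine-kernel limit to $m+2$ levels:

$$
\lim_{\omega\to0}\frac{\rho_2}{\omega^2}=\frac{d^{2m+2}e^{-dE^2}}{2\pi\,m!\,(m+1)!}\,\langle R_m^4\rangle\sim\frac{d^4\nu^4}{3\pi^2}.
$$

Thus $\langle R_{m+k}^4\rangle/\langle R_m^4\rangle\to\bar b^{4k}$ for fixed $k$. Now expand $R_{m+k}$ as in (4.10). The $k$ transfer matrices involved converge to $\bar M$ in every $L^p$. Any limit point $f$ of $f_d/\|f_d\|$ therefore satisfies $f(\bar M^k\mathbf v_0)=f(\mathbf v_0)$ for all $k$.

If $\theta/\pi$ is irrational at $u(s)$, this forces $f\propto|\zeta|^4$. We can arrange irrationality by increasing $s$, which is harmless because we prove convergence of the whole path.

**The diffusion.** Under $\mathbb Q$, one step has the form $\zeta\mapsto e^{i\theta}(\zeta+\alpha_j\zeta+\sigma_j\bar\zeta)$. The pairs $(\alpha_j,\sigma_j)$ are independent and are $O(d^{-1/2})$ in every $L^p$. Their first and second moments, multiplied by $d$, converge uniformly to continuous functions of $u$. To leading order,

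$$
\sigma_j=-\frac i\nu\Big(\frac{a_j}2+e^{-i\theta}(b_{j+1}-\bar b)\Big),\qquad d\,\mathbb E|\sigma_j|^2\to\frac1{2\nu^2}.
$$

Removing the accumulated rotation $\vartheta_j=\sum_{i<j}\theta(i/d)$ multiplies $\sigma_j$ by $e^{-2i\vartheta_j}$. By summation by parts, $e^{2i\vartheta_j}$ and $e^{4i\vartheta_j}$ average to zero against continuous functions of $u$. The functional central limit theorem then shows that the partial sums of $\alpha_j$ and of $\sigma_je^{-2i\vartheta_j}$ converge to independent Gaussian processes $\alpha$ and $\sigma$. The latter is a complex Brownian motion with $\mathrm d\langle\sigma,\bar\sigma\rangle=\mathrm du/2\nu^2=\mathrm ds$.

We use the following case of Theorem 5.4 of Ref. [15]. Suppose that independent matrices $X_j$ have $\sum_j(|\mathbb EX_j|+\mathbb E|X_j|^2)$ bounded, and that their partial sums converge in law to a continuous process $X$. Then the ordered products of $1+X_j$ converge in law to the solution of $\mathrm dY=\mathrm dX\,Y$. In our case the limit is

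$$
\mathrm d\zeta=\zeta\,\mathrm d\alpha+\bar\zeta\,\mathrm d\sigma .
$$

The Burkholder and Gronwall inequalities bound all moments of the running maximum of the products, uniformly in $d$.

Let $\tilde P_j$ be the second solution of the recurrence, with $\tilde\zeta_0=i\zeta_0/|\zeta_0|^2$. Then $\operatorname{Im}(\bar\zeta\tilde\zeta)=1$ throughout. Write $\tilde\zeta/\zeta=\nu_0(\mathsf x+i\mathsf y)$, so that $|\zeta|^2=1/(\nu_0\mathsf y)$, $\mathsf x_0=0$ and $\mathsf y_0=1$. Itô's formula gives $\mathrm d(\tilde\zeta/\zeta)=-2i\zeta^{-2}\mathrm d\sigma$, that is,

$$
\mathrm d\mathsf x=\sqrt2\,\mathsf y\,\mathrm dB',\qquad \mathrm d\mathsf y=-\sqrt2\,\mathsf y\,\mathrm dB .
$$

The bias $|\zeta_s|^4\propto e^{2\sqrt2B_s}$ adds a drift $2\sqrt2$ to $B$. It turns $\mathsf y_s=e^{-\sqrt2B_s-s}$ into the process used in (4.8).

**The extremal problem.** Expanding $P$ in the orthonormal polynomials, and differentiating the recurrence in $E$, we have

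$$
T_n^w=\frac1{\sum_jw_j}\min_a\sum_{j<n}\Big(\frac{P_j'}d-aP_j\Big)^2,\qquad
P_j'=P_j\sum_{i<j}P_i\tilde P_i-\tilde P_j\sum_{i<j}P_i^2 .
$$

Here $P_j=\nu^{-1/2}\operatorname{Im}(e^{i\vartheta_j}\zeta_j)$, where $\zeta_j$ is the coordinate with the rotation removed. The oscillating terms again average out, so

$$
\frac1d\sum_{i<n(v)}P_i^2\to\mathsf k_v,\qquad \frac1d\sum_{i<n(v)}P_i\tilde P_i\to\nu_0\int_0^v\mathsf x\,\mathrm d\mathsf k .
$$

Since $\mathsf x\mathsf k-\int\mathsf x\,\mathrm d\mathsf k=U$, the complex amplitude of $P_j'/d$ converges to $-\nu_0(U+i\mathsf y\mathsf k)\zeta$. One more averaging, together with $\sum_jw_j/d\to1$, gives $\nu_0^2\mathcal T_s$. The normalized bias and $T_n^w\sum_jw_j/d$ are bounded by powers of the running maximum, and $\sum_jw_j$ is independent of the chain. This gives uniform integrability and proves (4.9).

### 4.4 Moments of the limit

For $0<q<1$ and $s\ge1$, we show that

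$$
c_q\,e^{\xi(q)s}\le\mathbb E\,\mathcal T_s^q\le C_q\,e^{\xi(q)s},\qquad \xi(q)=q^2+2q .
\tag{4.11}
$$

Set

$$
\mathsf g_v=e^{\sqrt2B_v+2v},\qquad \mathsf h_v=e^v\mathsf y_v\mathsf k_v=\int_0^ve^{-\sqrt2(B_v-B_{v'})-4(v-v')}\,\mathrm dv',
$$

so that $\mathbb E\,\mathsf g_v^q=e^{\xi(q)v}$. Dropping the first term of (4.8) gives a lower bound. Choosing $a=U_s$ and averaging over $B'$ gives an upper bound:

$$
\mathcal T_s\ge\int_0^s\mathsf g_v\mathsf h_v^2\,\mathrm dv,\qquad
\mathbb E[\mathcal T_s\mid B]\le\int_0^s\mathsf g_v\big(\mathsf h_v^2+2\mathsf h_v^3\big)\,\mathrm dv .
$$

In the first bound, restrict $v$ and $v'$ to $[s-1,s]$. Then $\mathcal T_s$ is at least $\mathsf g_{s-1}$ times an independent positive variable whose law does not depend on $s$. This proves the lower bound in (4.11). It also shows that $e^{-s}\mathcal T_s\to\infty$ in probability.

In the second bound, split the integral into unit intervals. Jensen's inequality, subadditivity of $x^q$ and independence of Brownian increments give

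$$
\mathbb E\,\mathcal T_s^q\le C\sum_{0\le i\le s}\mathbb E\big[\mathsf g_i^q(1+\mathsf h_i)^3\big].
$$

Biasing by $\mathsf g_i^q$ gives $B$ a positive drift, which decreases $\mathsf h_i$. Without the drift, Minkowski's inequality gives $\|\mathsf h_i\|_3\le\int_0^\infty e^{-v}\mathrm dv=1$. Each term is therefore at most $8e^{\xi(q)i}$, which completes the proof of (4.11).

### 4.5 Return to equal weights

For $0<q<1$, $\eta>0$ and $s\ge2$, we show that

$$
\limsup_{d\to\infty}\mathbb E_ET_{n(s)}^q\le Ce^{\xi(q)s}\qquad(0<|E|<2),
\tag{4.12}
$$

$$
\liminf_{d\to\infty}\mathbb E_ET_{n(s)}^q\ge c\,e^{(\xi(q)-\eta)s}\qquad(0<|E|\le1),
\tag{4.13}
$$

with constants independent of $E$ and $s$.

If $P$ is optimal for $T_n$, then $T_n^w\ge T_n/\sum_jw_jP(y_j)^2$. The denominator has mean one, so Jensen's inequality gives $\mathbb E_w(T_n^w)^q\ge T_n^q$. Together with (4.9) and (4.11), this proves (4.12).

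For the converse we use the dual form of (2.7),

$$
T_n^w=\min\Big\{\sum_j\frac{c_j^2}{w_j}:\ \sum_jc_jP(y_j)=\frac{P'(E)}d\ \text{ whenever }\deg P<n,\ P(E)=0\Big\}.
$$

Let $c_j$ be optimal for equal weights at $n=n(s)$. Since $1/w_j$ has infinite mean, we first localize these coefficients. Let $l$ be the largest odd integer not exceeding $n(s)-n(s-1)$, and put

$$
G(x)=\frac{\sin(l\arcsin v)}{lv},\qquad v=\frac{x-E}5 .
$$

This is a polynomial of degree $l-1$ with $G(E)=1$. Since $(PG)'(E)=P'(E)$ when $P(E)=0$, the coefficients $c_jG(y_j)$ are admissible at $n(s-1)$.

With probability tending to one, all $|y_j|\le3$. On that event, $|G(y_j)|\le1$ and

$$
\sum_jG(y_j)^2\le Y:=\sum_j\min\Big(1,\frac{25d^2}{l^2z_j^2}\Big).
$$

The density bound of Sec. 4.1 gives $\mathbb E_EY\le Cd/l\le C\nu_0^{-2}e^{2s}$ for large $d$. For $\frac12\le\mu<1$, subadditivity and Hölder's inequality give, on the same event,

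$$
\mathbb E_w\big(T^w_{n(s-1)}\big)^\mu\le\Gamma(1-\mu)\sum_j|c_jG(y_j)|^{2\mu}\le\Gamma(1-\mu)\,T_{n(s)}^\mu\,Y^{1-\mu}.
\tag{4.14}
$$

For small $\kappa>0$, take $q'=q(1-\kappa)$ and $\mu=q'/(q'+\kappa)$. We raise (4.14) to the power $q'/\mu<1$ and apply Jensen's inequality in $w$ and Hölder's inequality in $y$. With (4.9) and (4.11), this yields, for $|E|\le1$,

$$
c\,e^{\xi(q')s}\le\Big(\liminf_{d\to\infty}\mathbb E_ET^q_{n(s)}\Big)^{1-\kappa}e^{2\kappa s}.
$$

Choosing $\kappa$ small enough proves (4.13).

Equation (4.14) also controls the sites beyond the turning point. With $\mu=\frac34$, Markov's inequality gives, for any fixed $L$,

$$
\limsup_{d\to\infty}\mathbb P_E\big(T_{n(s)}\le L\big)\le\mathbb P\big(\nu_0^2\mathcal T_{s-1}\le e^s\big)+C_EL^{3/4}e^{-s/4}.
$$

The right-hand side tends to zero as $s\to\infty$. Since $T_n$ is nondecreasing in $n$,

$$
T_{\lfloor du\rfloor}\to\infty\ \text{ in probability, for }\nu_0^2\le u<1 .
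\tag{4.15}
$$

### 4.6 The relaxation exponent

We write the sum in (4.5) as an integral over $u=n/d$. The function $m_d(E)\,\mathbb E_E[A_n\Psi(\tau\gamma_n)]$ is nonnegative and at most $Ce^{-E^2/2}$. Fatou's lemma therefore applies in both directions to the integral over $(E,u)$. Let

$$
q_*=\sqrt3-1,\qquad\text{so that}\qquad\xi(q_*\pm\eta)=2\pm2\sqrt3\,\eta+\eta^2 .
$$

**Upper bound.** Since $\Psi(v)\le C\min(v^2,v^{-2q})$, Eq. (2.6) gives

$$
A_n\Psi(\tau\gamma_n)\le C\min\big(\tau^2/T_n,\ (T_n/\tau^2)^q\big).
$$

By (4.15), the sites with $u\ge\nu_0^2$ do not contribute in the limit. For the others, $\mathrm du=2\nu_0^2e^{-2s}\mathrm ds$, and (4.12) gives

$$
\limsup_{d\to\infty}\mathcal D_d(\tau)\le C\tau^{-3-2q}\int_0^\infty e^{(\xi(q)-2)s}\,\mathrm ds+C\tau^{-19/4}.
\tag{4.16}
$$

The range $s<2$ is covered by the monotonicity of $T_n$. The integral converges for every $q<q_*$. Since $3+2q_*=1+2\sqrt3<19/4$, this proves the upper bound in (1.3).

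**Lower bound.** Fix a small $\eta>0$, take $0<|E|\le1$, and write $T=T_{n(s)}$. Let $\mathcal W$ be the event $|\ln T-2\sqrt3\,s|\le2\eta s$. Markov's inequality and (4.12) at $q_*\pm\eta$ give

$$
\limsup_{d\to\infty}\mathbb E_E\big[T^{q_*};\mathcal W^c\big]\le Ce^{(2-\eta^2)s}.
$$

By (4.13), the lower limit of the full moment is at least $c\,e^{(2-\eta^2/2)s}$. For large $s$ the moment is thus carried by $\mathcal W$, and

$$
\liminf_{d\to\infty}\mathbb P_E(\mathcal W)\ge e^{(2-2\sqrt3q_*-2\eta)s}.
\tag{4.17}
$$

Define $s_0$ by $e^{(2\sqrt3-2\eta)s_0}=\tau^2$, and take $s\in[s_0,s_0+1]$. For large $\tau$, the right-hand side of (4.17) exceeds $\tau^{-1}$, whereas $\mathbb P_E(r<1/\tau)\le C\tau^{-3}$. We may therefore impose $r\ge1/\tau$ and lose at most a factor of two.

On the resulting event, $\tau^2\le T\le C\tau^{2+C\eta}$, and $A_n\ge\frac13$ by (2.8). Hence $c\tau^{-C\eta}\le\tau\gamma_n\le\sqrt3$, and $A_n\Psi(\tau\gamma_n)\ge c\tau^{-C\eta}$. All terms of the sum in (4.5) are nonnegative, so we may keep only these values of $E$ and $s$. Using (4.2), we obtain

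$$
\liminf_{d\to\infty}\mathcal D_d(\tau)\ge c\,\tau^{-3-C\eta}\,e^{-2s_0}\,e^{(2-2\sqrt3q_*)s_0}-C\tau^{-19/4}
\ge c\,\tau^{-3-2q_*-C'\eta}-C\tau^{-19/4}.
$$

The constants in the exponents are absolute. Taking $\eta$ small completes the proof of (1.3).

## 5 Conclusions and outlook

For even Dyson index, the relaxation exponent of the spread complexity at infinite temperature is not fixed by the symmetry class alone. At fixed $d\ge4$, the tail comes from two close pairs that compete for the last Krylov vector. In the GUE at large $d$, it comes from a single close pair and a rare fluctuation of the other levels. The limits of large time and large dimension do not commute, and the window-averaged complexity continues to relax after the SFF has reached its plateau.

Equation (1.3) determines the exponent of a moving average. We have not proved the corresponding pointwise statement, and our bounds do not resolve logarithmic factors. We have also not located the crossover between the exponents $1+2\sqrt3$ and $6$ at large finite $d$.

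For general even $\beta$, a formal repetition of the calculation gives $\xi(q)=(1+2/\beta)q+2q^2/\beta$. This suggests the large-$d$ exponent $\frac12\big(\beta+\sqrt{\beta^2+20\beta+4}\big)$, which equals $7$ for the symplectic ensemble. For $\beta\ge4$ this is a conjecture, and a proof would require the reduction of Sec. 4.2 to higher order in the gap. The tails of the Krylov variance and entropy for $d\geq4$, and the effect of finite temperature, also remain to be determined.
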